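\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sW}{\mathsf{W}}

\begin{document}

\title{Capacity of Quantum Symmetric Private Information Retrieval with Colluding Servers and Limited Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
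In quantum symmetric private information retrieval (QSPIR), a user downloads quantum systems from $n$ replicated servers and learns one classical file and nothing about the others, while colluding servers do not learn which file it is. With arbitrary prior entanglement and $t$ colluding servers, the capacity is known to be $\min\{1,2(n-t)/n\}$. We determine how the capacity depends on the entanglement, for one-round protocols with vanishing error, free shared randomness among the servers, and arbitrary local operations. With pairwise entanglement only, the capacity is $1-\frac{t(t-1)}{n(n-1)}$. More generally, we give a closed formula for any total budgets of pairwise and multipartite entanglement, measured by local entropies. For pairwise entanglement and any collusion pattern, we characterize all achievable combinations of download per server and entanglement per pair. We also prove that independent sources, each shared by at most $\kappa$ servers, attain the unrestricted $t$-private capacity if and only if $\kappa\ge2\min\{t,n-t\}$. For $t=n-1$, Bell pairs along any spanning tree achieve the rate $2/n$ for every $n\ge2$ without shared randomness, and this rate obeys a strong converse even when secrecy holds only asymptotically.
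\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user fetch a file from a group of servers while hiding which file is wanted \cite{CGKS}. Symmetric PIR (SPIR) also hides the other files from the user \cite{GIKM}. The capacity is the best ratio of file size to download size for large files \cite{SJ17,SJ19}. If $n$ replicated servers share randomness and any $t$ of them may collude, the classical SPIR capacity is $(n-t)/n$ \cite{WS17}. Arbitrary collusion patterns were treated in \cite{CLK20}.

In quantum SPIR (QSPIR), the servers share entanglement in advance and answer with quantum systems. Song and Hayashi proved that the capacity is $1$ without collusion \cite{SH1}, that it is $2/n$ for $t=n-1$ and even $n$ \cite{SH2}, and that it is $\min\{1,2(n-t)/n\}$ in general \cite{SH3}. These capacities allow an arbitrary prior state. The protocol of \cite{SH2} needs only Bell pairs, which that paper emphasizes as a practical advantage over the multipartite state of \cite{SH3}. These results do not say what Bell pairs can achieve for $1<t<n-1$, or how many are needed. The trade-off between the amount of entanglement and the capacity was posed as an open problem in \cite[Section VII]{ASH22}, where it is described as difficult even for two servers.

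\begin{table}[t]
\centering
\caption{Capacities of $t$-private SPIR with free shared randomness}
\label{tab:compare}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|c|c|}
\hline
Answers & Prior entanglement & Capacity & Reference\\
\hline
Classical & None & $(n-t)/n$ & \cite{WS17}\\
Quantum & Pairwise, for $t=n-1$ and even $n$ & $2/n$ & \cite{SH2}\\
Quantum & Arbitrary & $\min\{1,2(n-t)/n\}$ & \cite{SH3}\\
\hline
Quantum & Pairwise & $1-\frac{t(t-1)}{n(n-1)}$ & Theorem \ref{th:cap}\\
Quantum & Limited pairwise and multipartite & Eq.~\eqref{eq:cap} & Theorem \ref{th:cap}\\
\hline
\end{tabular}
\end{table}

In this paper, we answer these questions for one-round QSPIR with replicated storage and vanishing error. Shared randomness among the servers is free, as in the classical capacity above, and each server may process all of its systems jointly. Theorem~\ref{th:cap} gives the $t$-private capacity as a function of the total amounts of pairwise and multipartite entanglement. The capacity values of \cite{SH1,SH2,SH3} are its extreme cases (Table~\ref{tab:compare}). For pairwise entanglement, Theorem~\ref{th:region} gives the whole region of downloads per server and entanglement per pair, under any collusion pattern. Theorem~\ref{th:size} shows that the capacity of \cite{SH3} requires states shared by $2\min\{t,n-t\}$ servers, and no more. In particular, pairwise entanglement attains it exactly when $t\in\{1,n-1\}$.

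Theorem~\ref{th:tree} returns to the setting of \cite{SH2}. Using Bell pairs alone, it raises the rate $\lceil n/2\rceil^{-1}$ of that paper to $2/n$ for every $n$, on any connected network. It also proves a strong converse under imperfect secrecy. For $t>n/2$, the capacity theorems of \cite{SH2,SH3} assume either perfect secrecy or vanishing error.

The closest work on restricted entanglement is that of Yao and Jafar \cite{YJ24}, who found the zero-error capacity of summation over a quantum multiple access channel with independent entangled sources. Their model requires different sources to be processed and measured separately, and it has no entanglement budget. The rates \eqref{eq:Rk} below are theirs, and in their model the threshold $2\min\{t,n-t\}$ can be read from these rates. However, their model excludes entanglement swapping, on which the protocol of \cite{SH2} is built, so their converse does not apply to QSPIR. The difference is real: for the pattern of their motivating example, joint processing of Bell pairs gives the rate $4/5$ in place of $3/4$ (Remark~\ref{rem:star}). The rate $2/n$ for secure summation with odd $n$ appears in \cite{LYJ23}.

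Our main contribution is a converse for arbitrary local operations, together with a construction that matches it. The converse divides the entropy of each answer among the sources held by that server. The two ends of a source may receive different shares, and we reconcile them by applying the chain rule in a suitable random order. The construction lets a server compress many halves of Bell pairs into fewer qudits by a generic linear map. The step from the resulting state to a retrieval protocol follows the stabilizer method of \cite{SH3,HS22}, abstracted as the $N$-sum box in \cite{Nsum}. States prepared from independent sources by local operations and shared randomness were studied in \cite{NWRP20}, and entropy inequalities for measurement outcomes in such networks in \cite{CMG15}.

Section~\ref{sec:problem} states the model and the theorems. Section~\ref{sec:prelim} prepares the states, and Section~\ref{sec:protocol} builds protocols from them. Section~\ref{sec:converse} contains the converse proofs.

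\subsubsection*{Terms and Notations}
Logarithms have base $2$, and all systems are finite-dimensional. We write $[n]=\{1,\dots,n\}$ and $\bar S=[n]\setminus S$. For numbers $v_i$, symmetric numbers $\mu_{ij}=\mu_{ji}$ $(i\ne j)$, and systems $\cA_i$, we put
\[
v(S)=\sum_{i\in S}v_i,\qquad \mu[S]=\sum_{i,j\in S,\ i<j}\mu_{ij},\qquad \cA_S=\bigotimes_{i\in S}\cA_i .
\]
The symbols $H$, $I$ and $\mathsf D$ denote von Neumann entropy, mutual information and relative entropy. Appendix~\ref{app:facts} lists the standard facts about them that we use.

\section{Problem Statement and Main Results}\label{sec:problem}

We use the model of \cite{SH2,SH3} and make the structure of the prior state explicit.

\subsection{Description of QSPIR Protocol}

Each of $n\ge2$ servers stores $W=(W_1,\dots,W_f)$. The number $f\ge2$ is fixed, and the files are independent and uniform on a set of size $m$. The user wants $W_K$, where $K$ is uniform on $[f]$.

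The servers share a finite random variable $\Xi$, which is independent of $(W,K)$ and unknown to the user. Given $\Xi=\xi$, they also share a state
\begin{equation}\label{eq:prior}
\bigotimes_{e\subseteq[n],\ |e|\ge2}|\psi_e^\xi\rangle,\qquad |\psi_e^\xi\rangle\in\bigotimes_{i\in e}\cB_{e,i},
\end{equation}
where server $i$ holds $\cB_{e,i}$. We call each factor a \emph{source}. A source is \emph{absent} if its space is one-dimensional. A protocol is \emph{$\kappa$-partite} if all sources with $|e|>\kappa$ are absent, and \emph{pairwise} if it is $2$-partite. Mixed sources are covered by adding the label of a pure-state decomposition to $\Xi$. Taking $e=[n]$ therefore covers every prior state.

Using $K$ and private randomness, the user generates classical queries $Q=(Q_1,\dots,Q_n)$ from finite sets and sends $Q_i$ to server $i$. That server applies an arbitrary trace-preserving completely positive map from $\bigotimes_{e\ni i}\cB_{e,i}$ to a fixed system $\cA_i$. The map may depend on $(Q_i,W,\Xi)$. The user receives $\cA=\cA_{[n]}$ and obtains an estimate $\hat W$ by a measurement that depends on $(K,Q)$. All parties follow the protocol.

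The download costs are $D_i=\log\dim\cA_i$ and $D=\sum_iD_i$, and the rate is $(\log m)/D$. Entanglement is measured by the local entropies $E_{e,i}=H(\cB_{e,i}|\Xi)$ of the prior state. For $e=\{i,j\}$ the two values agree, and we denote them by $E_{ij}$. The total amounts are
\[
E_{\rm pair}=\sum_{|e|=2}\sum_{i\in e}E_{e,i},\qquad E_{\rm multi}=\sum_{|e|\ge3}\sum_{i\in e}E_{e,i}.
\]
Thus a Bell pair between servers $i$ and $j$ contributes $1$ to $E_{ij}$ and $2$ to $E_{\rm pair}$.

\subsection{Security Measures and Capacities}

\subsubsection{Security Measures}
A \emph{collusion pattern} is a nonempty family $\cT$ of proper subsets of $[n]$ that is closed under taking subsets. A set $S$ is \emph{honest} if $\bar S\in\cT$. Every superset of an honest set is honest. The $t$-private problem, for $1\le t<n$, has $\cT=\{T:|T|\le t\}$.

The error, the leakage to the user, and the leakage to the servers are
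\[
\alpha=\Pr[\hat W\ne W_K],\qquad \beta=\max_{j\ne k}I(W_j;\cA|Q,K=k),\qquad \gamma=\max_{T\in\cT}I(K;Q_T).
\]
The measure $\beta$ treats one file at a time, as in \cite{SH2}, and is conditioned on the queries, as in \cite{SH3}. A sequence of protocols is \emph{secure} if
\[
m\to\infty,\qquad\alpha\to0,\qquad\beta/\log m\to0,\qquad\gamma\to0 .
\]
A protocol is \emph{perfect} if $\alpha=\gamma=0$ and the state of $\cA$ given $(K,Q,W)$ depends on $W$ only through $W_K$. A perfect protocol hides all other files jointly, and in particular has $\beta=0$.

\subsubsection{Capacities}
For $b,g\in[0,\infty]$, let $C_t(b,g)$ be the supremum of $\liminf(\log m)/D$ over secure $t$-private sequences with
\[
\limsup E_{\rm pair}/D\le b,\qquad\limsup E_{\rm multi}/D\le g .
\]
Let $C_t^{(\kappa)}$ be the corresponding supremum over secure $t$-private sequences of $\kappa$-partite protocols, with no bound on the amount of entanglement.

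For a general pattern $\cT$, let $\delta_i\in[0,\infty)$ and $\varepsilon_{ij}=\varepsilon_{ji}\in[0,\infty]$. We call $(\delta,\varepsilon)$ \emph{achievable} if some secure sequence of pairwise protocols satisfies
\[
\limsup D_i/\log m\le\delta_i,\qquad\limsup E_{ij}/\log m\le\varepsilon_{ij}\qquad(i\ne j).
\]

\subsection{Main Results}

Throughout the paper, $s=\min\{t,n-t\}$. Note that $\min\{1,2(n-t)/n\}=(n-t+s)/n$.

\begin{theo}[Capacity with limited entanglement]\label{th:cap}
Let $1\le t<n$ and $b,g\in[0,\infty]$, with $g=0$ if $n=2$. Put $g'=\min\{g,1\}$ and $b'=\min\{b,1-g'\}$. Then
\begin{equation}\label{eq:cap}
C_t(b,g)=\frac{n-t}{n}+\frac{s}{n}\,g'+\frac{t(n-t)}{n(n-1)}\,b' .
\end{equation}
With unlimited pairwise entanglement and no other sources, the capacity is
\begin{equation}\label{eq:pair}
C_t^{(2)}=1-\frac{t(t-1)}{n(n-1)} .
\end{equation}
\end{theo}

\begin{theo}[Region for pairwise entanglement]\label{th:region}
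For any collusion pattern, $(\delta,\varepsilon)$ is achievable if and only if there are real numbers $u_i\ge0$ and $0\le\mu_{ij}=\mu_{ji}\le\varepsilon_{ij}$ such that
\begin{align}
u_i+\sum_{j\ne i}\mu_{ij}&\ge\delta_i&&\text{for every }i\in[n],\label{eq:cover}\\
2\delta(S)-u(S)-2\mu[S]&\ge1&&\text{for every honest }S.\label{eq:honest}
\end{align}
\end{theo}

\begin{theo}[Size of the sources]\label{th:size}
Let $1\le t<n$ and $1\le\kappa\le n$. If $\kappa\ge2s$, then $C_t^{(\kappa)}=\min\{1,2(n-t)/n\}$. If $\kappa<2s$, then
\[
C_t^{(\kappa)}\le\min\Big\{1,\frac{2(n-t)}{n}\Big\}-\frac{1}{n\binom{n-1}{s-1}} .
\]
\end{theo}

In these three theorems, achievability holds with perfect protocols whose upload is negligible compared with the download. The converses allow any upload.

\begin{theo}[Spanning trees and strong converse]\label{th:tree}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge2$, every tree on $[n]$, and every integer $\ell\ge1$, there is a perfect $(n-1)$-private protocol with rate $2/n$, files of $4\ell$ bits, and an upload of $nf$ bits. Its only shared resource is $2\ell$ Bell pairs on each edge of the tree.
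\item[(b)] Consider a sequence of protocols for the $t$-private problem, with arbitrary prior entanglement, such that $m\to\infty$, $\beta/\log m\to0$ and $\gamma\to0$. If $\liminf(\log m)/D>2(n-t)/n$, then $\alpha\to1$.
\end{enumerate}
\end{theo}

\begin{remark}\label{rem:star}
Let $n=4$, with minimal honest sets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{4\}$. Conditions \eqref{eq:cover} and \eqref{eq:honest} hold for $\delta=(\frac14,\frac14,\frac14,\frac12)$, $u=0$ and $\mu_{14}=\mu_{24}=\mu_{34}=\frac14$, with the other $\mu_{ij}$ zero. Hence a star of Bell pairs achieves the rate $4/5$. For summation with these four replication sets, separate processing of sources on at most three servers reaches only $3/4$ \cite[Table 1]{YJ24}. The gain comes from the strict inequality in \eqref{eq:cover} at server $4$, which compresses three qudits into two.
\end{remark}

\section{Preliminaries for Protocol Construction}\label{sec:prelim}

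In this section, we prepare states that let the user read a linear function of the servers' inputs.

\subsection{Summing States}

Let $q$ be a power of $2$, and let $\tr:\F_q\to\F_2$ be the field trace. A qudit has a basis indexed by $\F_q$. On $d$ qudits, define for $a,b,x\in\F_q^d$
\[
\sX(a)|x\rangle=|x+a\rangle,\qquad\sZ(b)|x\rangle=(-1)^{\tr(b\cdot x)}|x\rangle,\qquad\sW(a,b)=\sX(a)\sZ(b).
\]
Then $\sZ(b)\sX(a)=(-1)^{\tr(a\cdot b)}\sX(a)\sZ(b)$.

Suppose that server $i$ holds $d_i$ of the qudits. A state $\rho$ is a \emph{summing state} with subspaces $V_X,V_Z\subseteq\F_q^d$ if
\begin{enumerate}
\item[(S1)] $\sZ(v)\rho=\rho$ for $v\in V_X^\perp$, and $\sX(v)\rho=\rho$ for $v\in V_Z^\perp$;
\item[(S2)] $\sW(h)\rho\sW(h)^\dagger=\rho$ for $h\in V_X\times V_Z$.
\end{enumerate}
Let $F_S\subseteq\F_q^d$ be the coordinate subspace of the servers in $S$. The \emph{rank function} of the summing state is
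\[
\rk(S)=\dim\big((V_X+F_S)/V_X\big)+\dim\big((V_Z+F_S)/V_Z\big).
\]
It is nondecreasing in $S$. A tensor product of summing states is a summing state, and the rank functions add.

\begin{prop}\label{pr:coset}
For a summing state, $\sW(h)\rho\sW(h)^\dagger$ depends only on the coset of $h$ modulo $V_X\times V_Z$, and some measurement identifies this coset with certainty.
\end{prop}
\begin{proof}
The first claim follows from (S2). Let $h=(a,b)$ and $v\in V_X^\perp$. By (S1), the state is supported in the eigenspace of $\sZ(v)$ with eigenvalue $(-1)^{\tr(v\cdot a)}$. If $a-a'\notin V_X$, some $v\in V_X^\perp$ has $v\cdot(a-a')\ne0$, and after scaling $v$ the trace of this element is $1$. The same argument applies to $b$. Hence different cosets give orthogonal supports.
\end{proof}

For a linear code $\cC\subseteq\F_q^N$, put $|\cC\rangle=|\cC|^{-1/2}\sum_{c\in\cC}|c\rangle$. This vector is fixed by $\sX(c)$ for $c\in\cC$ and by $\sZ(c')$ for $c'\in\cC^\perp$. It is therefore a summing state with $V_X=\cC$ and $V_Z=\cC^\perp$.

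\subsection{Local Compression}

Let $P$ be a $d\times N$ matrix with $PP^\top$ invertible, and let the rows of $P_0$ be a basis of $\ker P$. The map $x\mapsto(Px,P_0x)$ is bijective. Indeed, $P_0x=0$ implies $x=P^\top v$ for some $v$, and then $Px=0$ implies $v=0$. \emph{Compression by $P$} applies the unitary $J:|x\rangle\mapsto|Px\rangle|P_0x\rangle$ and discards the second factor. If $P$ is block diagonal with one block per server, we take $P_0$ block diagonal too, and compression is a local operation.

\begin{prop}\label{pr:compress}
Compression of $|\cC\rangle$ by $P$ gives a summing state with $V_X=P\cC$ and $V_Z=(PP^\top)^{-1}P\cC^\perp$.
\end{prop}
\begin{proof}
Put $P'=(PP^\top)^{-1}P$. Since $PP'^\top=\mathsf I$ and $P_0P'^\top=0$, we have
\[
J^\dagger(\sZ(v)\otimes\mathsf I)J=\sZ(P^\top v),\qquad J^\dagger(\sX(v)\otimes\mathsf I)J=\sX(P'^\top v).
\]
If $v\in V_X^\perp$, then $P^\top v\in\cC^\perp$. If $v\in V_Z^\perp$, then $P'^\top v\in\cC$. This proves (S1).

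The inverse of $x\mapsto(Px,P_0x)$ has the form $(v,v_0)\mapsto P'^\top v+P''v_0$ for some matrix $P''$. Hence $J\sW(c,c')J^\dagger$ is the tensor product of $\sW(Pc,P'c')$ with a unitary on the discarded qudits. For $c\in\cC$ and $c'\in\cC^\perp$, this operator fixes $J|\cC\rangle$. Taking the partial trace gives (S2).
\end{proof}

\subsection{Summing States from Bell Pairs}\label{sec:bell}

Take a multigraph on $[n]$ with $M$ edges, loops allowed. Let $N_i$ be the degree of $i$, where a loop counts twice. Let $M[S]$ be the number of edges, including loops, with both ends in $S$. Put the state $q^{-1/2}\sum_x|x,x\rangle$, which consists of $\log q$ Bell pairs, on each edge. A loop is prepared locally and uses no shared entanglement.

The total state is $|\cC\rangle$, where $\cC$ consists of the vectors that agree at the two ends of each edge. Since the characteristic is $2$, we have $\cC^\perp=\cC$. After compression, therefore,
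\begin{equation}\label{eq:selfdual}
V_X=P\cC,\qquad V_Z=(PP^\top)^{-1}V_X .
\end{equation}

\begin{prop}\label{pr:generic}
Let $0\le d_i\le N_i$ and $r$ be integers such that $d(S)-M[S]\ge r$ for every honest $S$. For all sufficiently large $q$, some local compression leaves $d_i$ qudits at server $i$ and gives $\rk(S)\ge2r$ for every honest $S$.
\end{prop}
\begin{proof}
Let $P$ have diagonal blocks $P_i$ of size $d_i\times N_i$, and regard their entries as distinct indeterminates over $\F_2$. Form a matrix $G$ with one column for each edge, namely the sum of the two columns of $P$ at the ends of that edge. The columns of $G$ span $P\cC$.

In a row of server $i$, the entry of an edge is zero exactly when the edge does not meet $i$. The other entries are nonzero linear forms in disjoint sets of indeterminates, so no terms cancel in the expansion of a minor. The rank of a submatrix is thus the largest number of its nonzero entries lying in distinct rows and distinct columns \cite{Edm67}. By K\"onig's theorem, this is the least number of rows and columns that cover all of its nonzero entries.

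Let $S$ be honest, and let $G_{\bar S}$ consist of the rows of the servers in $\bar S$. Given a cover of $G_{\bar S}$, let $T'\subseteq\bar S$ be the set of servers all of whose rows belong to the cover. Every edge that meets $\bar S\setminus T'$ must have its column in the cover. So the cover has size at least $d(T')+M-M[S\cup T']$. Since $S\cup T'$ is honest, we obtain
\begin{equation}\label{eq:konig}
d(S)+\rank G_{\bar S}\ge M+r .
\end{equation}

The polynomial $\det(P_iP_i^\top)$ is nonzero, as the choice $P_i=(\mathsf I\ \ 0)$ shows. For large $q$, we can assign values in $\F_q$ so that these determinants, and one largest nonzero minor of each $G_{\bar S}$, all remain nonzero. Then $\dim(V_X+F_S)$ is at least $M+r$ by \eqref{eq:konig}, while $\dim V_X\le M$. Hence $V_X$ contributes at least $r$ to $\rk(S)$. By \eqref{eq:selfdual}, $V_Z$ contributes the same amount, because the block diagonal matrix $(PP^\top)^{-1}$ preserves $F_S$.
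\end{proof}

\subsection{Summing States from MDS Codes}\label{sec:mds}

The next construction realizes the symmetric rates of \cite{YJ24}. Let $1\le\kappa\le n\le q$, and let $\cC$ be a Reed--Solomon code of length $\kappa$ and dimension $\lceil\kappa/2\rceil$. Both $\cC$ and $\cC^\perp$ are maximum distance separable (MDS). Hence the rank function of $|\cC\rangle$ on any $j$ qudits is
\[
\min\{j,\lfloor\kappa/2\rfloor\}+\min\{j,\lceil\kappa/2\rceil\}=\min\{2j,\kappa\}.
\]
Give one copy of $|\cC\rangle$ to every $\kappa$-subset of the servers, one qudit per server, and call the product $\rho_\kappa$. It has $d=\kappa\binom n\kappa$ qudits. For $|S|=n-t$, its rank function equals $R_\kappa d$, where
\begin{equation}\label{eq:Rk}
R_\kappa=\mathbb E\min\{2|e\cap S|/\kappa,\,1\}
\end{equation}
and $e$ is a uniformly random $\kappa$-subset. We need the values
\begin{equation}\label{eq:values}
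R_1=\frac{n-t}{n},\qquad R_2=1-\frac{t(t-1)}{n(n-1)}=R_1+\frac{t(n-t)}{n(n-1)},\qquad R_\kappa=R_1+\frac sn\quad(\kappa\ge2s).
\end{equation}
The first two are the probability that $e$ meets $S$. For the third, if $t\ge n/2$, then $|e\cap S|\le s\le\kappa/2$ always, so $R_\kappa=2(n-t)/n$. If $t\le n/2$, then $|e\cap S|\ge\kappa-s\ge\kappa/2$ always, so $R_\kappa=1$.

\section{QSPIR Protocols with Limited Entanglement}\label{sec:protocol}

We begin with the simplest case, which proves Theorem~\ref{th:tree}(a), and then give the general protocol.

\subsection{Construction of Protocol for $t=n-1$}

\subsubsection{Protocol}
Let $q=4$ and $W_j\in\F_4^2$. Label the edges of the tree by nonzero elements $c_e\in\F_4$ so that the sum of the labels at every vertex is nonzero. To do this, root the tree at a leaf, give its edge the label $1$, and work downward. At each internal vertex, at most one of the three nonzero values is forbidden for the last child edge. Put $P_i=(c_e)_{e\ni i}$ and $\nu_i=P_iP_i^\top=(\sum_{e\ni i}c_e)^2\ne0$.

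\begin{enumerate}
\item The two ends of each edge share two Bell pairs. Server $i$ compresses its halves by $P_i$ into one qudit.
\item As in \cite{CGKS,SH2}, the user sends subsets $Q_1,\dots,Q_n\subseteq[f]$, chosen uniformly subject to having symmetric difference $\{K\}$.
\item Server $i$ computes $(a_i,b_i)=\sum_{j\in Q_i}W_j$, applies $\sW(a_i,b_i/\nu_i)$, and sends its qudit.
\item The user performs the measurement of Proposition~\ref{pr:coset}.
\end{enumerate}

\subsubsection{Analysis}
An edge $e=\{i,j\}$ contributes to $V_X$ the vector with $c_e$ in coordinates $i$ and $j$ and zeros elsewhere. Since the tree is connected, \eqref{eq:selfdual} gives
\[
V_X=\Big\{a:\sum_ia_i=0\Big\},\qquad V_Z=\Big\{b:\sum_i\nu_ib_i=0\Big\}.
\]
The measured coset thus corresponds bijectively to $(\sum_ia_i,\sum_ib_i)=W_K$. By Proposition~\ref{pr:coset}, the user recovers $W_K$, and the received state depends on nothing else. Any $n-1$ queries are uniform and independent of $K$. The user downloads $2n$ qubits for four bits, so the rate is $2/n$. Using the same queries for $\ell$ blocks, with fresh Bell pairs, proves Theorem~\ref{th:tree}(a).

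\subsection{Construction of Protocol for Any Collusion Pattern}

Suppose that the servers can prepare a summing state $\rho$ on $d$ qudits with $\rk(S)\ge L\ge1$ for every honest $S$, and that $q>2^nL$.

There is a linear map $\Gamma:\F_q^{2d}\to\F_q^L$ that vanishes on $V_X\times V_Z$ and maps $F_S\times F_S$ onto $\F_q^L$ for every honest $S$. To see this, choose for each honest $S$ a list of $L$ vectors in $F_S\times F_S$ that are independent modulo $V_X\times V_Z$. For a linear map from the quotient to $\F_q^L$, the determinant of their images is a nonzero polynomial of degree $L$ in the entries of the map. The product over $S$ has degree less than $q$, so it is nonzero at some point.

Let $W_j\in\F_q^L$. Regard $W$ as a column vector of length $fL$, and let $\Pi_K$ be the matrix with $\Pi_KW=W_K$.

\subsubsection{Preparation}
The servers prepare $\rho$ and share a uniformly random $\Xi\in\ker\Gamma$.

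\subsubsection{Upload Step}
The user chooses a matrix $Q\in\F_q^{2d\times fL}$ uniformly subject to $\Gamma Q=\Pi_K$. The query $Q_i$ consists of the $2d_i$ rows that belong to server $i$.

\subsubsection{Download Step}
Each server computes its own coordinates of $h=QW+\Xi$, applies its tensor factor of $\sW(h)$, and sends its $d_i$ qudits.

\subsubsection{Retrieval Step}
The user measures the coset of $h$ modulo $V_X\times V_Z$ and outputs $\Gamma h$.

\subsection{Analysis of Protocol}

\subsubsection{Correctness}
The coset determines $\Gamma h$, and $\Gamma h=\Pi_KW=W_K$.

\subsubsection{Secrecy}
Given $(K,Q,W)$, the vector $h$ is uniform on $\Gamma^{-1}(W_K)$. So the received state depends only on $W_K$. Next let $T\in\cT$ and $S=\bar T$, and split the columns of $\Gamma$ accordingly. Since $\Gamma_S$ is onto, the number of solutions $Q_S$ of
\[
\Gamma_SQ_S=\Pi_K-\Gamma_TQ_T
\]
is the same for all $Q_T$ and $K$. Hence $Q_T$ is uniform and independent of $K$. The protocol is perfect.

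\subsubsection{Costs and Rate}
We use the same query for $\ell$ blocks, with fresh states and fresh shared randomness. The protocol remains perfect, with $\log m=\ell L\log q$ and $D_i=\ell d_i\log q$. The upload is negligible for large $\ell$. It remains to choose $\rho$. In each case, $q$ is chosen after the numbers of qudits.

For Theorem~\ref{th:size} with $\kappa\ge2s$, take $\rho_\kappa$ and use \eqref{eq:values}.

For Theorem~\ref{th:cap}, take a product of copies of $\rho_n$, $\rho_2$ and $\rho_1$ that account for fractions $g''$, $b''$ and $1-g''-b''$ of the qudits. Here $0\le g''\le g'$ and $0\le b''\le b'$ are rational. Each qudit has entropy at most $\log q$, and $\rho_1$ is prepared locally. Hence $E_{\rm multi}\le g''D$ and $E_{\rm pair}\le b''D$. Rank functions add, so the rate is $g''R_n+b''R_2+(1-g''-b'')R_1$. By \eqref{eq:values}, this tends to the right-hand side of \eqref{eq:cap} as $(g'',b'')\to(g',b')$. The state $\rho_2$ alone gives a pairwise protocol with the rate in \eqref{eq:pair}.

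For Theorem~\ref{th:region}, assume \eqref{eq:cover} and \eqref{eq:honest}, and let $L_0$ be a large even integer. Take $\lceil L_0\mu_{ij}\rceil$ edges between $i$ and $j$, take $\lceil L_0u_i/2\rceil$ loops at $i$, and put $d_i=\lfloor L_0\delta_i\rfloor$. Condition \eqref{eq:cover} gives $N_i\ge d_i$. At most $2n+\binom n2\le2n^2$ numbers are rounded, so \eqref{eq:honest} gives
\[
d(S)-M[S]\ge L_0/2-2n^2
\]
for every honest $S$. Proposition~\ref{pr:generic} then allows $L=L_0-4n^2$. As $L_0\to\infty$, we have $D_i/\log m\to\delta_i$ and $E_{ij}/\log m\to\mu_{ij}\le\varepsilon_{ij}$. This completes the achievability proofs.

\section{Converse}\label{sec:converse}

The starting point is the observation of \cite{SH2} that, by the two secrecy conditions together, the answers of a colluding set say almost nothing about the requested file. An honest set $S$ can then convey more than $D(S)$ bits only if its answers have negative entropy conditioned on the other answers. The main task is to bound these conditional entropies for all $S$ at once, using the product form \eqref{eq:prior}.

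\subsection{Lemmas and Propositions}

Fix a protocol and put
\[
\eta=\beta+\sqrt{f\gamma}\,\log m,\qquad\lambda=(1-\alpha)\log m-1-\eta .
\]
Along a secure sequence, $\lambda/\log m\to1$.

\begin{lemm}\label{le:leak}
For every $k\in[f]$ and $T\in\cT$, we have $I(W_k;\cA_T|Q,K=k)\le\eta$.
\end{lemm}
\begin{proof}
The files and the prior resources are independent of $(K,Q)$, and the operations outside $T$ preserve the trace. So the joint state of $W_k$ and $\cA_T$ given $(K,Q)$ is a function of $Q_T$. Let $\phi(Q_T)\in[0,\log m]$ be its mutual information. For $k'\ne k$, the definition of $\beta$ gives $\mathbb E[\phi(Q_T)|K=k']\le\beta$.

Let $\gamma_j$ be the relative entropy of the law of $Q_T$ given $K=j$ with respect to the law of $Q_T$. Then $\sum_j\gamma_j\le f\gamma$. By Pinsker's inequality, the laws given $K=k$ and $K=k'$ have total variation distance at most $\sqrt{\gamma_k/2}+\sqrt{\gamma_{k'}/2}\le\sqrt{f\gamma}$. Hence $\mathbb E[\phi(Q_T)|K=k]\le\eta$.
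\end{proof}

From now on, we fix $k$ with $\Pr[\hat W\ne W_k|K=k]\le\alpha$ and condition everything on $K=k$. This does not change the law of $(W,\Xi)$. Put $Z=(Q,W,\Xi)$.

\begin{lemm}\label{le:cut}
For every honest $S$, we have $\lambda\le D(S)-H(\cA_S|\cA_{\bar S}Z)$.
\end{lemm}
\begin{proof}
Fano's inequality, data processing, and the independence of $W_k$ and $Q$ give $(1-\alpha)\log m-1\le I(W_k;\cA|Q)$. By Lemma~\ref{le:leak} and the chain rule,
\[
\lambda\le I(W_k;\cA_S|\cA_{\bar S}Q)=H(\cA_S|\cA_{\bar S}Q)-H(\cA_S|\cA_{\bar S}QW_k).
\]
The first entropy is at most $D(S)$. The second is at least $H(\cA_S|\cA_{\bar S}Z)$ by strong subadditivity.
\end{proof}

The next proposition uses the standard chain-rule argument behind Shearer-type inequalities; see, for example, \cite{MT10}.

\begin{prop}\label{pr:shearer}
Consider a state on $\cA\otimes\bigotimes_{j=1}^r(\cX_j\otimes\cY_j)$ whose marginal on $\bigotimes_j(\cX_j\otimes\cY_j)$ is a product over $j$. Put $\cX=\cX_{[r]}$. There are numbers $0\le\Delta_j\le2H(\cY_j)$ such that
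\[
I(\cA;\cX\cY_J)\le I(\cA;\cX)+\sum_{j\in J}\Delta_j\qquad\text{for all }J\subseteq[r],
\]
with equality for $J=[r]$.
\end{prop}
\begin{proof}
Put $\Delta_j=I(\cA;\cY_j|\cX\cY_{[j-1]})$, which lies in the stated interval. For $J'\subseteq[j-1]$, the product form and strong subadditivity give
\[
I(\cA;\cY_j|\cX\cY_{J'})=H(\cY_j|\cX_j)-H(\cY_j|\cA\cX\cY_{J'})\le H(\cY_j|\cX_j)-H(\cY_j|\cA\cX\cY_{[j-1]})=\Delta_j .
\]
Expanding $I(\cA;\cX\cY_J)$ by the chain rule in increasing order of $j$ proves both claims.
\end{proof}

We will apply this proposition in the following setting. Fix a value of $Z$ and a server $i$, and let $\sigma$ be the state in which only server $i$ has acted. For $e\ni i$, put $\cR_e=\bigotimes_{j\in e\setminus\{i\}}\cB_{e,j}$. The operation of server $i$ does not change the joint state of these systems. So they are in a product state under $\sigma$, and $H(\cR_e)$ equals the initial entropy of $\cB_{e,i}$. For $U\subseteq[n]\setminus\{i\}$, let $\cR^U$ consist of the factors of the $\cR_e$ that are held by servers in $U$. The sources not containing $i$ are in tensor product with $\cA_i$ and all the $\cR_e$. Data processing therefore gives
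\begin{equation}\label{eq:dp}
H(\cA_i|\cA_U)\ge H(\cA_i)-I(\cA_i;\cR^U)_\sigma .
\end{equation}

\begin{lemm}\label{le:shares}
There are numbers $0\le x_{ij}\le E_{ij}$ for ordered pairs $i\ne j$, and numbers $0\le y_i\le\sum_{e\ni i,\,|e|\ge3}E_{e,i}$, such that for every $i$ and every $U\subseteq[n]\setminus\{i\}$,
\begin{gather}
y_i+\sum_{j\ne i}x_{ij}\le D_i,\label{eq:budget}\\
H(\cA_i|\cA_UZ)\ge-y_i-\sum_{j\in U}x_{ij}+\sum_{j\notin U\cup\{i\}}x_{ij}.\label{eq:local}
\end{gather}
\end{lemm}
\begin{proof}
Fix a value of $Z$ and a server $i$. Apply Proposition~\ref{pr:shearer} to $\sigma$, with one index for each $e\ni i$. For $|e|=2$, take $\cY_e=\cR_e$ and $\cX_e$ trivial. For $|e|\ge3$, take $\cX_e=\cR_e$ and $\cY_e$ trivial. Put
\[
x_{ij}=\tfrac12\Delta_{\{i,j\}}\le H(\cR_{\{i,j\}}),\qquad y_i=\tfrac12I(\cA_i;\cX)\le\sum_{e\ni i,\,|e|\ge3}H(\cR_e).
\]
With $\cY=\bigotimes_e\cY_e$, the equality case of the proposition gives
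\[
y_i+\sum_{j\ne i}x_{ij}=\tfrac12I(\cA_i;\cX\cY)\le H(\cA_i)\le D_i .
\]
By \eqref{eq:dp} and the proposition, $H(\cA_i|\cA_U)\ge H(\cA_i)-2y_i-2\sum_{j\in U}x_{ij}$. Substitute the preceding lower bound on $H(\cA_i)$, and average all the inequalities over $Z$.
\end{proof}

In general $x_{ij}\ne x_{ji}$. The next proposition replaces them by a common value. For a linear order $\prec$ on $[n]$, define $\mu^\prec_{ij}=\mu^\prec_{ji}=x_{ij}$ whenever $i\prec j$.

\begin{prop}\label{pr:order}
For any nonnegative numbers $x_{ij}$, some convex combination $\mu$ of the arrays $\mu^\prec$ satisfies $\sum_{j\ne i}\mu_{ij}\ge\sum_{j\ne i}x_{ij}$ for every $i$.
\end{prop}
\begin{proof}
Suppose not. Then the compact convex set of vectors $\big(\sum_{j\ne i}(\mu_{ij}-x_{ij})\big)_i$ is disjoint from the nonnegative orthant. Strict separation gives weights $w_i\ge0$ with
\begin{equation}\label{eq:sep}
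\sum_iw_i\sum_{j\ne i}(\mu_{ij}-x_{ij})<0
\end{equation}
for every convex combination $\mu$. By compactness, we may perturb the weights to make them all positive.

Order the servers by the values of independent exponential random variables with rates $w_i$, smallest first. Then $\Pr[i\prec j]=w_i/(w_i+w_j)$. For $\mu=\mathbb E\mu^\prec$, we obtain
\[
(w_i+w_j)\mu_{ij}=w_ix_{ij}+w_jx_{ji}.
\]
Summing over $i<j$ shows that the left-hand side of \eqref{eq:sep} is zero, a contradiction.
\end{proof}

The last proposition is needed only for the strong converse. It is a variant of the smoothing arguments of \cite{DR09,JRS09}, and we prove it in Appendix~\ref{app:test}.

\begin{prop}\label{pr:test}
Let $\rho$ be a state on $\cA_S\otimes\cA_T$ with marginal $\rho_T$ on $\cA_T$. For any state $\sigma$ on $\cA_T$, any $0\le\mathsf Y\le\mathsf I$, and any $c>1$,
\[
\Tr\rho\mathsf Y\le2c\,(\dim\cA_S)\Tr[(\mathsf I\otimes\sigma)\mathsf Y]+\frac{2(\mathsf D(\rho_T\|\sigma)+1)}{\log c}.
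\]
\end{prop}

\subsection{Converse for Theorem~\ref{th:region}}

For a pairwise protocol, $y_i=0$. Put $u_i=D_i-\sum_{j\ne i}x_{ij}$, which is nonnegative by \eqref{eq:budget}. Fix an honest $S$ and an order $\prec$. For $i\in S$, let $U_i=\bar S\cup\{j\in S:j\prec i\}$. The chain rule and \eqref{eq:local} give
\[
H(\cA_S|\cA_{\bar S}Z)=\sum_{i\in S}H(\cA_i|\cA_{U_i}Z)\ge\sum_{i\in S}\Big(u_i-D_i+2\sum_{j\in S,\ i\prec j}x_{ij}\Big)=u(S)-D(S)+2\mu^\prec[S].
\]
Take the convex combination $\mu$ of Proposition~\ref{pr:order}, which does not depend on $S$. With Lemma~\ref{le:cut}, we obtain
\[
u_i+\sum_{j\ne i}\mu_{ij}\ge D_i,\qquad2D(S)-u(S)-2\mu[S]\ge\lambda
\]
for every $i$ and every honest $S$. Moreover, $u_i\le D$ and $\mu_{ij}\le\max\{x_{ij},x_{ji}\}\le\min\{E_{ij},D\}$.

Now consider a secure sequence that achieves $(\delta,\varepsilon)$. After division by $\log m$, the numbers $D_i$, $u_i$ and $\mu_{ij}$ are bounded, so they converge along a subsequence. The limits satisfy $\mu_{ij}\le\varepsilon_{ij}$, \eqref{eq:cover} and \eqref{eq:honest}, with some $\delta_i'\le\delta_i$ in place of $\delta_i$. Adding $\delta_i-\delta_i'$ to both $\delta_i'$ and $u_i$ preserves these conditions. This proves Theorem~\ref{th:region}.

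\subsection{Converse for Theorems~\ref{th:cap} and~\ref{th:size}}

\noindent\textbf{Step 1:} We first average over the colluding sets. For $0\le r\le n-1$, let $\theta_r$ be the mean of $H(\cA_i|\cA_UZ)$ over a uniform $i$ and a uniform $r$-subset $U\subseteq[n]\setminus\{i\}$. Order the servers uniformly at random, and let $S$ be the last $n-t$ of them. Lemma~\ref{le:cut} and the chain rule give
\[
\lambda\le\frac{n-t}{n}D-\sum_{r=t}^{n-1}\theta_r .
\]
Weak monotonicity, applied for each value of $Z$ to $U$ and its complement in $[n]\setminus\{i\}$, gives $\theta_r+\theta_{n-1-r}\ge0$. If $t<n/2$, it follows that $\sum_{r=t}^{n-1-t}\theta_r\ge0$, and these terms can be dropped. If $t\ge n/2$, then $t=n-s$. In both cases,
\begin{equation}\label{eq:avg}
\lambda\le\frac{n-t}{n}D-\sum_{r=n-s}^{n-1}\theta_r .
\end{equation}

\noindent\textbf{Step 2:} We prove the converse of Theorem~\ref{th:cap}. Put $x=\sum_{i\ne j}x_{ij}$ and $y=\sum_iy_i$. Lemma~\ref{le:shares} gives $x\le E_{\rm pair}$, $y\le E_{\rm multi}$ and $x+y\le D$. Each $j\ne i$ belongs to $U$ with probability $r/(n-1)$, so \eqref{eq:local} implies
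\[
-n\theta_r\le y+\Big(\frac{2r}{n-1}-1\Big)x .
\]
Since
\[
\sum_{r=n-s}^{n-1}\Big(\frac{2r}{n-1}-1\Big)=\frac{s(n-s)}{n-1}=\frac{t(n-t)}{n-1},
\]
inequality \eqref{eq:avg} gives
\[
\frac\lambda D\le\frac{n-t}{n}+(c_1-c_2)\frac yD+c_2\frac{x+y}{D},\qquad\text{where }c_1=\frac sn\ \ge\ c_2=\frac{t(n-t)}{n(n-1)} .
\]
Along a secure sequence that meets the budgets, $\limsup y/D\le g'$ and $\limsup(x+y)/D\le\min\{1,b+g\}=b'+g'$. As $\lambda/\log m\to1$, this proves \eqref{eq:cap}. Pairwise protocols have $E_{\rm multi}=0$, so the case $(b,g)=(\infty,0)$ gives the upper bound in \eqref{eq:pair}.

\noindent\textbf{Step 3:} We prove the converse of Theorem~\ref{th:size}. For every protocol, $-n\theta_r\le D$. So \eqref{eq:avg} gives $\lambda\le(n-t+s)D/n$, which settles the case $\kappa\ge2s$.

Now let $\kappa\le2s-1$ and $p=\binom{n-1}{s-1}^{-1}$. Fix a value of $Z$ and a server $i$, and consider the state $\sigma$ in \eqref{eq:dp}. For each source $e\ni i$ that is present, partition $e\setminus\{i\}$ into two sets $e'$ and $e''$, possibly empty, of size at most $s-1$. Let $\cX_e$ and $\cY_e$ be the corresponding parts of $\cR_e$, and let $\cX$ and $\cY$ be their products over $e$. Weak monotonicity gives
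\[
I(\cA_i;\cX)+I(\cA_i;\cY)\le2H(\cA_i).
\]
After exchanging $e'$ and $e''$ for all $e$ if necessary, we may assume that $I(\cA_i;\cX)\le H(\cA_i)$.

Let $U$ be a uniform $(n-s)$-subset of $[n]\setminus\{i\}$. Its complement there has $s-1$ elements, so $U$ avoids any given $e''$ with probability at least $p$. The system $\cR^U$ is part of $\cX\cY_J$ for $J=\{e:e''\cap U\ne\emptyset\}$. Proposition~\ref{pr:shearer} gives
\[
\mathbb E_U\,I(\cA_i;\cR^U)\le I(\cA_i;\cX)+(1-p)\sum_e\Delta_e=p\,I(\cA_i;\cX)+(1-p)I(\cA_i;\cX\cY)\le(2-p)H(\cA_i).
\]
By \eqref{eq:dp}, we have $\mathbb E_UH(\cA_i|\cA_U)\ge-(1-p)D_i$. Averaging over $Z$ and $i$ yields $-n\theta_{n-s}\le(1-p)D$. Using $-n\theta_r\le D$ for the other $s-1$ terms of \eqref{eq:avg}, we obtain $\lambda\le(n-t+s-p)D/n$. This proves Theorem~\ref{th:size}.

\subsection{Strong Converse}

We prove Theorem~\ref{th:tree}(b). Let $S$ consist of the $n-t$ servers with the smallest downloads, and put $T=\bar S$. Then $D(S)\le(n-t)D/n$.

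Fix a value of $Q$. Let $\rho^w$ be the state of $\cA$ given $W_k=w$, let $\sigma=m^{-1}\sum_w\rho_T^w$, and let $\mathsf Y_w$ be the element of the decoding measurement for the output $w$. Then
\[
\sum_w\Tr[(\mathsf I\otimes\sigma)\mathsf Y_w]\le2^{D(S)}.
\]
The mean of $\mathsf D(\rho_T^w\|\sigma)$ over $w$ and $Q$ is $I(W_k;\cA_T|Q)$, which is at most $\eta$ by Lemma~\ref{le:leak}. Averaging Proposition~\ref{pr:test} therefore gives
\begin{equation}\label{eq:strong}
1-\alpha\le\frac{2c\,2^{2D(S)}}{m}+\frac{2(\eta+1)}{\log c}\qquad(c>1).
\end{equation}
By the assumption on the rate, there is $\zeta>0$ such that $2D(S)\le(1-2\zeta)\log m$ for all but finitely many protocols in the sequence. Take $c=m^\zeta$. Since $\eta/\log m\to0$, both terms on the right of \eqref{eq:strong} tend to zero. Hence $\alpha\to1$.

\section{Conclusion}

For one-round QSPIR with replicated storage, vanishing error and free shared randomness, we found the $t$-private capacity under any total budgets of pairwise and multipartite entanglement. For pairwise sources, we found the full region under any collusion pattern. Joint processing of Bell pairs is useful for some patterns, but it cannot exceed the rate $1-\frac{t(t-1)}{n(n-1)}$ when any $t$ servers may collude.

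Three questions remain open. First, for $3\le\kappa<2s$, we know only that $C_t^{(\kappa)}$ lies between $R_\kappa$ and the bound of Theorem~\ref{th:size}. Second, our strong converse concerns the bound $2(n-t)/n$, and we have not proved one for the smaller capacities that arise from limited entanglement. Third, our general protocol uses randomness shared by all servers, and we have not determined the capacity when this randomness is also limited.

\appendices

\section{Facts on Quantum Entropy}\label{app:facts}

We use the following standard facts \cite{NC00}, in addition to the chain rules.
\begin{enumerate}
\item Strong subadditivity: $H(\cA|\cX\cY)\le H(\cA|\cX)$.
\item Data processing: relative entropy does not increase when one channel is applied to both states, and mutual information does not increase under local channels.
\item Weak monotonicity: $H(\cA|\cX)+H(\cA|\cY)\ge0$ for disjoint systems $\cA,\cX,\cY$. Equivalently, $I(\cA;\cX)+I(\cA;\cY)\le2H(\cA)$.
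\item $|H(\cA|\cX)|\le H(\cA)\le\log\dim\cA$. Consequently, $0\le I(\cA;\cY|\cX)\le2\min\{H(\cA),H(\cY)\}$.
\item Conditioning on a classical variable averages over its values. If $\cA$ is in the state $\rho^w$ when a classical variable $W$ equals $w$, then $I(W;\cA)=\mathbb E\,\mathsf D(\rho^W\|\mathbb E\rho^W)\le H(W)$.
\end{enumerate}

\section{Proof of Proposition~\ref{pr:test}}\label{app:test}

Let $\Omega$ be the positive part of $\rho_T-c\sigma$, and let $\Pi$ be the projection onto its support. Then $\Tr\Omega\le\Tr\Pi\rho_T$ and $\Tr\Pi\sigma\le1/c$. Data processing for the measurement $\{\Pi,\mathsf I-\Pi\}$ gives $\mathsf D(\rho_T\|\sigma)\ge(\Tr\Pi\rho_T)\log c-1$. Hence
\begin{equation}\label{eq:omega}
\Tr\Omega\le\frac{\mathsf D(\rho_T\|\sigma)+1}{\log c}.
\end{equation}

Put $\Sigma=c\sigma+\Omega$, so that $\rho_T\le\Sigma$. Inverses are taken on the support of $\Sigma$. Split a purification $|\psi\rangle$ of $\rho$ as the sum of
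\[
|\psi_1\rangle=c\sigma\Sigma^{-1}|\psi\rangle,\qquad|\psi_2\rangle=\Omega\Sigma^{-1}|\psi\rangle,
\]
where the operators act on $\cA_T$. If $0\le\Sigma'\le\Sigma$, then $\|\Sigma^{-1/2}\Sigma'^{1/2}\|\le1$, and so
\[
\Sigma'\Sigma^{-1}\rho_T\Sigma^{-1}\Sigma'\le\Sigma'\Sigma^{-1}\Sigma'\le\Sigma' .
\]
Thus the marginals of $|\psi_1\rangle$ and $|\psi_2\rangle$ on $\cA_T$ are at most $c\sigma$ and $\Omega$, respectively.

Let $\tau$ be the marginal of $|\psi_1\rangle$ on $\cA_S\otimes\cA_T$, and let $d=\dim\cA_S$. Averaging $\tau$ over conjugation by the $d^2$ Weyl operators on $\cA_S$ gives $d^{-1}\mathsf I\otimes\tau_T$. One term of this average is $\tau$, so $\tau\le d\,\mathsf I\otimes\tau_T\le cd\,\mathsf I\otimes\sigma$. Finally,
\[
\Tr\rho\mathsf Y=\|\mathsf Y^{1/2}\psi\|^2\le2\|\mathsf Y^{1/2}\psi_1\|^2+2\|\psi_2\|^2\le2cd\Tr[(\mathsf I\otimes\sigma)\mathsf Y]+2\Tr\Omega .
\]
Together with \eqref{eq:omega}, this proves the proposition.

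\end{document}
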